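# The Limits of Resilient Consensus under a Local Majority of Regular Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resilient consensus under the assumption behind the reputation-based algorithm RepC of Ramos, Silvestre and Silvestre: the regular agents are connected, and each of them, counting itself, sees a regular majority. The number of attacked agents is not otherwise bounded. We consider deterministic synchronous algorithms on undirected broadcast networks with $n$ agents, maximum degree $D$ and uncorrupted initial states in $[0,1]$. We show that: (i) on every network with $n>D^2+1$, every algorithm has worst-case error at least $1/3$ at all times, which is what the agents achieve without communicating (if the first $\tau$ broadcasts are uncorrupted, this holds for $n>2D^{\tau+1}$); (ii) for $D\ge5$, there are networks of degree at most $D$ with $n\ge D^2/8$ on which exact consensus takes two steps, so the quadratic order is optimal; (iii) if the attacked states converge, and nothing is required of the rate or the transient, then consensus is possible exactly when the network has no internal partition. The algorithm for (iii) is reputation-based and has no false positives. Finally, we give a six-agent network on which RepC has false positives and fails to reach agreement without any attack.

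## 1 Introduction

Agents that share a network must often agree on a value while some of them are under attack. A natural defense is to compare each neighbor with the others and to stop listening to those that stand out. This presupposes that each regular agent is mostly surrounded by regular agents. We ask how much any algorithm can obtain from that premise.

**Reputation-based consensus.** In [RSS21], the authors propose RepC, in which each agent averages its neighbors' states using reputations as weights. They assume a local regular majority and a connected regular subnetwork. In the proofs, they also assume that the attacked states converge. They state three guarantees: exponential convergence to the consensus of the regular agents, absence of false positives, and detection of the attackers whose limit differs from the consensus. In [HLS26], the authors give a variant for vector states under closely related assumptions, and they bound its asymptotic disagreement.

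**Conditions for resilient consensus.** The work in [LZKS13] gives robustness conditions for algorithms that discard extreme values, including the case where a fraction of each neighborhood is attacked. General families of fault sets are treated in [TV12] for a class of iterative algorithms. For unrestricted algorithms with local broadcast and at most $f$ faults in total, exact consensus is possible if and only if the minimum degree is at least $2f$ and the connectivity is at least $\lfloor 3f/2\rfloor+1$ [KNV19]. These results do not say how large a network of given degree can be if it must tolerate every local minority.

**Internal partitions.** An internal partition splits a network into two nonempty groups so that every agent has at least half of its neighbors in its own group. Each group can then take the other for the attacker, and the classical partition argument rules out consensus. DeVos asked whether all large $d$-regular graphs have such a partition. The answer is known to be positive for $d\in\{3,4,5,6,8\}$, see [BL16, LZ26]. Bryan found $d$-regular graphs with about $d^2/8$ vertices and no internal partition, see [SYI+26]. Our lower bound does not need an internal partition, and it covers all degrees and irregular networks.

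**Main contributions.** For deterministic synchronous algorithms on undirected networks, under the assumption of [RSS21]:

1. We prove that no algorithm has an attack-independent convergence rate on any network with $n>D^2+1$ when only the initial states are protected. The bound is $n>2D^{\tau+1}$ when $\tau$ broadcasts are protected (Theorem 1). Memory, long messages and knowledge of the network do not help.
2. We show that the quadratic bound is tight up to a factor of about eight (Theorem 2).
3. We characterize the networks on which consensus is possible against convergent attacks, with no requirement on the rate or the transient (Theorem 3). The convergence assumption, introduced in [RSS21] to simplify the analysis, changes which networks are solvable (Section 3.1).

### 1.1 Preliminaries and Terminology

A *network* $\mathcal G=(\mathcal V,\mathcal E)$ is a connected simple undirected graph with $n\ge2$ agents. An agent is not its own neighbor. We write $d_v$ for the number of neighbors of $v$, and $D=\max_v d_v$. The set $\mathcal N_v$ consists of $v$ and its neighbors. For $X\subseteq\mathcal V$, we denote by $\partial X$ the number of edges leaving $X$, and by $B_r(X)$ the set of agents within distance $r$ of $X$.

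A nonempty set $R$ is *cohesive* if every $v\in R$ has at least $d_v/2$ neighbors in $R$. It is *admissible* if it is cohesive and induces a connected subnetwork. Unions of cohesive sets are cohesive, and the components of a cohesive set are admissible. An *internal partition* is a partition of $\mathcal V$ into two cohesive sets.

## 2 Consensus under a Local Majority

Let $\mathcal A$ be the set of attacked agents, and let $R=\mathcal V\setminus\mathcal A\neq\emptyset$ be the set of regular ones. The standing assumption of [RSS21] is the following.

- Every $v\in R$ satisfies $|\mathcal N_v\cap\mathcal A|<|\mathcal N_v|/2$, and $R$ induces a connected subnetwork.

Since $|\mathcal N_v|=d_v+1$, this says exactly that $R$ is admissible.

In [HLS26], and in Lemma 3 of [RSS21], the strict majority is taken without counting the agent itself. The two versions coincide when all degrees are odd. They differ for even degrees, and Theorem 1 does not extend to the stricter version in general: on a cycle, that version allows no attacked agent.

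### 2.1 Attacker model

At each time $k\ge0$, agent $v$ sends one message, the same to all its neighbors. The message contains its state $x_v^{(k)}\in\mathbb R$ and possibly other data. The initial states are $x_v^{(0)}=\xi_v\in[0,1]$.

An *algorithm* prescribes the message of $v$ at time $k$ as an arbitrary function of $\mathcal G$, $v$, $k$, $\xi_v$ and the messages that $v$ received before time $k$.

Fix an integer $\tau\ge1$. An *execution* $E$ consists of an admissible regular set, initial states and messages. Regular agents always follow the algorithm. Attacked agents follow it at times $k<\tau$ and send arbitrary messages afterwards. Thus $\tau=1$ protects the initial states, which is the stated intention of [RSS21]. The formula $\Delta^{(0)}=0$ given there also protects $x^{(1)}$, and corresponds to $\tau=2$. The attack is *convergent* if every attacked state has a finite limit.

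Let $H(E)$ be the smallest interval containing the regular initial states. The algorithm *reaches resilient consensus* in $E$ if the regular states converge to a common limit in $H(E)$. Its *error* at time $k$ is

$$
e_k(E)=\max\Big\{\max_{u,v\in R}\big|x_u^{(k)}-x_v^{(k)}\big|,\ \max_{v\in R}\operatorname{dist}\big(x_v^{(k)},H(E)\big)\Big\}.
$$

The rule $x_v^{(k)}=(1+\xi_v)/3$ ignores all messages and ensures $e_k\le1/3$ for $k\ge1$. We show next that this is optimal on large networks.

### 2.2 Lower bound

The idea is to find two adjacent agents whose other neighbors split into two groups, either of which may be attacked. The pair cannot dismiss what the first group reports. In a large network, however, the distant agents cannot exclude that the pair and the first group are all attacked.

First, we bound the number of attacked agents that a given attacked set forces. We use the cut size as a potential, as is standard for majority processes [Pel02]. Starting from $Q\subseteq\mathcal V$, repeatedly add an agent that has more than half of its neighbors in the current set. Denote the final set by $[Q]$.

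**Lemma 1.** *The set $\mathcal V\setminus[Q]$ is empty or cohesive, and it contains every cohesive set disjoint from $Q$. Moreover,*

$$|[Q]|+\partial[Q]\le|Q|+\partial Q.$$

*In particular, if $n>|Q|+\partial Q$, then some admissible set is disjoint from $Q$.*

*Proof.* When the process stops, each remaining agent has at least half of its neighbors among the remaining ones. If a cohesive set is disjoint from $Q$, none of its members can be the first of them to be added. Each addition increases the size by one and decreases the cut by at least one. For the last statement, take a component of $\mathcal V\setminus[Q]$. ∎

If $Q$ is cohesive, then so is $[Q]$. Hence two disjoint cohesive sets yield an internal partition, as observed in [BL16].

The next lemma finds the pair. It bounds by two, for every degree, the overlap of cohesive sets studied in [BNP24, Problem 1.4], where a bound linear in $n$ was obtained for degree five. Exchanging vertices across an extremal cut goes back at least to [Sti96], and a one-sided version for minimum bisections appears in [LZ26, Lemma 2.2]. Our minimax choice of the cut follows the idea of thin position [Joh14].

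**Lemma 2.** *Every network has adjacent agents $a,b$ and admissible sets $S,S'$ such that $S\cup S'=\mathcal V$ and $S\cap S'=\{a,b\}$.*

*Proof.* Let $\eta=1/(n+1)$ and $\phi(X)=\partial X+\eta|X|$. Consider the sequences of sets from $\emptyset$ to $\mathcal V$ in which each step adds or removes one agent. Choose one that minimizes the maximum of $\phi$ and, subject to that, the number of positions attaining the maximum. Let $X$ be the set at such a position.

The value of $\phi$ is below $1$ at $\emptyset$ and $\mathcal V$, and at least $1$ elsewhere. Hence $X$ has a predecessor $X\triangle\{u\}$ and a successor $X\triangle\{u'\}$.

Let $g(v)$ be the number of neighbors of $v$ across the cut $(X,\mathcal V\setminus X)$, minus the number on its own side. Moving $v$ across changes $\phi$ by $-g(v)-\eta$ if $v\in X$, and by $-g(v)+\eta$ otherwise. This change is never zero. It is negative exactly for the agents in

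$$P=\{v\in X: g(v)\ge0\}\quad\text{and}\quad P'=\{v\notin X: g(v)\ge1\}.$$

In particular, $u,u'\in P\cup P'$.

Call distinct $v,v'\in P\cup P'$ *compatible* if $\phi(X\triangle\{v,v'\})<\phi(X)$. In that case, the route

$$X\triangle\{v\},\quad X\triangle\{v,v'\},\quad X\triangle\{v'\}$$

stays below $\phi(X)$. If $u=u'$, or if a chain of compatible pairs joined $u$ to $u'$, we could bypass this occurrence of $X$. That would contradict the choice of the sequence.

Moving two agents changes $\phi$ by the sum of the individual changes, plus a correction if they are adjacent. The correction is $-2$ if they are on the same side and $+2$ otherwise. So any two agents of $P$ are compatible, as are any two of $P'$. It follows that $P$ and $P'$ are both nonempty, and that no $v\in P$ is compatible with any $v'\in P'$. This means that

$$2\cdot\mathbf 1[vv'\in\mathcal E]\ \ge\ g(v)+g(v')\ \ge\ 1\qquad(v\in P,\ v'\in P').$$

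Therefore every agent of $P$ is adjacent to every agent of $P'$, and $g\le2$ on $P\cup P'$.

Pick $a\in P$ and $b\in P'$, and set $S=X\cup\{b\}$ and $S'=(\mathcal V\setminus X)\cup\{a\}$. Adding $b$ to $X$ lowers $g$ by $2$ on $P$, so every agent of $X$ has at least half of its neighbors in $S$. So does $b$, since $g(b)\ge1$. Hence $S$ is cohesive. The same argument, with $P'$ and $g(a)\ge0$, shows that $S'$ is cohesive.

It remains to make both sets connected. First, move to $S'$ the components of $S$ that miss $\{a,b\}$. Then move to $S$ the components of the new $S'$ that miss $\{a,b\}$. Each of the latter has an edge to $S$, because $\mathcal G$ is connected. Both sets are now admissible, with the same union and intersection. ∎

Next, we turn such a pair into executions that some agents cannot tell apart. The replay technique is that of [FLM86], and separators made of two possible fault sets appear in [PP05].

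**Lemma 3.** *Let $R_0,R_*,R_1$ be admissible sets, and let $Z\subseteq\mathcal V$ satisfy*

$$B_1(Z)\cap R_0\cap R_*=Z,\qquad B_1(Z)\cap R_0\cap R_1=\emptyset. \tag{1}$$

*Let $\xi^0,\xi^*,\xi^1$ be vectors of initial states with $\xi^*=\xi^0$ on $B_\tau(Z)$ and $\xi^*=\xi^1$ on $B_\tau(R_1)$. Then every algorithm has executions $E_0,E_*,E_1$, with these regular sets and initial states, such that:*

*(a) each agent of $B_1(Z)$ sends the same messages in $E_0$ and $E_*$;*

*(b) each agent of $B_1(R_1)$ sends the same messages in $E_1$ and $E_*$;*

*(c) each agent attacked in $E_*$ either sends an eventually constant sequence, or sends the same messages as in one of $E_0,E_1$ in which it is regular.*

*Proof.* At a time $k<\tau$, all agents follow the algorithm, so the message of $v$ depends only on the initial states in $B_k(\{v\})$. Hence (a) and (b) hold at these times.

Let $k\ge\tau$, and suppose that the executions are defined and satisfy (a) and (b) before time $k$. This determines the regular messages at time $k$ in all three executions. An agent $v$ attacked in $E_*$ sends:

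- its message from $E_0$, if $v\in B_1(Z)\cap R_0$;
- its message from $E_1$, if $v\in R_1$;
- its previous message, otherwise.

The first two cases are exclusive by (1). An agent attacked in $E_0$ or in $E_1$ then sends there its message from $E_*$.

By construction, (a) holds at time $k$ for each agent of $B_1(Z)$ that is attacked in $E_0$ or in $E_*$. By (1), the other agents of $B_1(Z)$ lie in $Z$. They have the same initial state and have received the same messages in both executions, so they send the same message.

Likewise, (b) holds by construction outside $R_1\cap R_*$, and on $R_1\cap R_*$ it follows from the induction hypothesis. Property (c) follows from (a), (b) and the three cases above. ∎

We can now state the lower bound.

**Theorem 1.** *Suppose that $\tau=1$ and $n>D^2+1$, or that $\tau\ge1$ and $n>2D^{\tau+1}$. Then, for every algorithm:*

*(i) for each $k$, there is an execution with eventually constant attacked states and $e_k\ge1/3$;*

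*(ii) there is an execution, whose attack need not converge, with $\limsup_k e_k\ge1/3$;*

*(iii) there is an execution $E$ with eventually constant attacked states in which either a regular state leaves $H(E)$, or two regular agents stay at $0$ and $1$ forever.*

*Proof.* Call three executions $E_0,E_*,E_1$ a *conflict* if they satisfy property (c) of Lemma 3 and:

- $H(E_0)=\{0\}$ and $H(E_1)=\{1\}$;
- some agent $a$ is regular, with the same states, in $E_0$ and $E_*$;
- some agent $w$ is regular, with the same states, in $E_1$ and $E_*$.

*Step 1: a conflict implies (i)–(iii).* Taking the states in $E_*$, for every $k$ we have

$$1\le|x_a^{(k)}|+|x_a^{(k)}-x_w^{(k)}|+|x_w^{(k)}-1|\le e_k(E_0)+e_k(E_*)+e_k(E_1).$$

So at each time one of the three errors is at least $1/3$, which gives (ii). Freezing the attacked messages after time $\max\{k,\tau\}$ does not change $e_k$, which gives (i).

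For (iii), if a regular state leaves $H$ in $E_0$ or $E_1$, freeze that attack at a later time. Otherwise, the regular states are always $0$ in $E_0$ and always $1$ in $E_1$. Then $a$ and $w$ stay at $0$ and $1$ in $E_*$, where the attacked states are eventually constant by (c).

*Step 2: the regular sets.* Apply Lemma 2 and put $Z=\{a,b\}$. The set $B_1(Z)\setminus Z$ has at most $2(D-1)$ agents, each in exactly one of $S,S'$. Name these two sets $R_0$ and $R_*$, so that $R_0$ contains $q\le D-1$ of those agents. Let $Q=R_0\cap B_\tau(Z)$.

Suppose that $\tau=1$. Each of the $q$ agents of $Q\setminus Z$ has an edge to $Z$. Hence at most $2(D-1)-q$ edges leave $Q$ from $Z$, and at most $q(D-1)$ leave it from $Q\setminus Z$. Thus

$$|Q|+\partial Q\le 2D+q(D-1)\le D^2+1. \tag{2}$$

For general $\tau$, at most $2(D-1)^j$ agents lie at distance $j$ from $Z$, so

$$|B_r(Z)|+\partial B_r(Z)\le2\sum_{j=0}^{r+1}(D-1)^j\le2D^{r+1}. \tag{3}$$

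Under either hypothesis, Lemma 1 with (2), or with (3) for $r=\tau$, gives an admissible set $R_1$ disjoint from $Q$.

*Step 3: the conflict.* Suppose that $R_1$ meets $R_*$. Let $\xi^0$ be $0$ on $R_0$ and $1$ elsewhere. Let $\xi^*=\xi^1$ be $0$ on $Q$ and $1$ elsewhere. Lemma 3 applies and gives a conflict, with any $w\in R_1\cap R_*$.

If $R_1$ and $R_*$ are disjoint, let all agents follow the algorithm from the initial states $0$ on $R_*$ and $1$ elsewhere. This run is an execution for each of the regular sets $R_*$, $\mathcal V$ and $R_1$. In this order, the three executions form a conflict. ∎

The obstruction persists if the limit may lie anywhere in the range of all initial states. It also needs only a bounded number of attacked agents, unless a small attack can disconnect the regular ones.

**Proposition 1.**

*(a) If $n>2D^{2\tau+1}$, the conclusions of Theorem 1 hold with $H(E)$ replaced throughout by the smallest interval containing all $n$ initial states.*

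*(b) Let $\tau=1$ and $n>2D^2$, and suppose that every cohesive set with at least $n-D^2$ agents is connected. Then the executions in Theorem 1 can be chosen with at most $D^2$ attacked agents.*

*Proof.* (a) Take $Z,S,S'$ as above. By (3) and Lemma 1, some admissible $R_1$ is disjoint from $B_{2\tau}(Z)$. It meets one of $S,S'$. Call that set $R_*$ and the other $R_0$. Take $\xi^0\equiv0$ and $\xi^1\equiv1$, and let $\xi^*$ be $0$ on $B_\tau(Z)$ and $1$ elsewhere. Since $B_\tau(Z)$ and $B_\tau(R_1)$ are disjoint, Lemma 3 gives a conflict for the enlarged intervals. Step 1 applies unchanged.

(b) Take $R_0,R_*,Q$ from Step 2. For $R\in\{R_0,R_*\}$, let $T=B_1(Z)\setminus R$. Since $a,b\in R$ and $R$ is cohesive, $|T|\le D$. By Lemma 1, $[T]$ is disjoint from $R$, so every agent of $T$ has an edge to $Z$ that leaves $[T]$. Therefore

$$|[T]|\le|T|+\partial T-\partial[T]\le\partial T\le D^2.$$

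Replace $R$ by $\mathcal V\setminus[T]$, which has the same intersection with $B_1(Z)$.

Let $R_1=\mathcal V\setminus[Q]$. By (2), $[Q]\ne\mathcal V$, so $\partial[Q]\ge1$ and $|[Q]|\le D^2$. Each of the three cohesive sets omits at most $D^2$ agents. They are thus admissible, and $R_1$ meets $R_*$. Steps 3 and 1 complete the proof. ∎

In [RSS21], the authors state that, when all degrees are at least three, $\|x^{(k+1)}-x^{(k)}\|_\infty\le\lambda^k$ for some $\lambda<1$ depending only on the network. They also state that the common limit is a convex combination of the initial states. Together, these would bound the error in Proposition 1(a) by $2\lambda^k/(1-\lambda)$. So, even with $\tau=2$, no algorithm has these guarantees for all admissible regular sets on any network with $n>2D^5$.

### 2.3 Networks of quadratic size

Now, we show that the order $D^2$ cannot be lowered. The construction is related to the layered regular graphs without internal partitions in [SYI+26]. Here we need more than the absence of such a partition, so we make the core a clique.

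**Theorem 2.** *Let $\delta\ge1$ be odd and $D\ge2\delta+3$. There is a network with all degrees between $\delta$ and $D$ and with $n\ge D^2/(8\delta)$, and a memoryless rule on it, with the following property. For every $\tau\ge1$ and every execution $E$, the regular states stay in $H(E)$, and they equal one common constant from time $2$ on.*

*Proof.* Let $\ell=\lfloor(D-1)/4\rfloor\ge(\delta+1)/2$. The network consists of:

- a clique $K$ of $2\ell+1$ agents;
- a set $L$ of $\ell$ agents, each adjacent to all of $K$;
- $\lfloor(2\ell+1)(\ell+1)/\delta\rfloor$ *followers*, each adjacent to $\delta$ agents of $K$.

There are no other edges. We attach the followers to consecutive blocks in a cyclic order of $K$, so each agent of $K$ has at most $\ell+1$ followers. All degrees lie between $\delta$ and $4\ell+1\le D$. Since $D\le4(\ell+1)$,

$$n\ge3\ell+\frac{(2\ell+1)(\ell+1)}{\delta}\ge\frac{2(\ell+1)^2}{\delta}\ge\frac{D^2}{8\delta}.$$

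We claim that every cohesive set $R$ contains a majority of $K$. Suppose that $|R\cap K|\le\ell$. Then $R\cap L=\emptyset$. An agent of $R\cap K$ would have at most $(\ell-1)+(\ell+1)=2\ell$ neighbors in $R$, and at least $(\ell+1)+\ell$ outside. So $R\cap K=\emptyset$. Then $R$ contains no follower either, a contradiction.

Let each agent of $K$ adopt the median of the states in $K$. Let every other agent adopt the median of its neighbors' states. A regular agent thus takes the median of an odd number of states, most of them regular. Hence its state stays in $H(E)$.

At time $1$, the regular agents of $K$ hold the same value $\mu$, because they saw the same broadcasts. They form a majority of $K$, so they keep $\mu$. Every other regular agent holds $\mu$ from time $2$ on. ∎

The choice $\delta=1$ gives $n\ge D^2/8$. The choice $\delta=3$ meets the degree requirement of [RSS21] and gives $n\ge D^2/24$. From time $2$ on, a neighbor that reports a value other than $\mu$ is certainly attacked, so both detection guarantees also hold.

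### 2.4 Convergent attacks (PulseC)

Theorem 1 leaves one possibility. An algorithm may succeed against every convergent attack, provided that it has no uniform rate and sometimes leaves $H(E)$. We give such an algorithm, PulseC.

When they see disagreement, the regular agents make a large jump and require their neighbors to repeat it. A convergent attacker can comply only finitely often. Exciting a system on purpose to expose an attacker is also the idea behind watermarking [MS09].

The agents know $n$ and broadcast only their states. Agent $u$ stores an estimate $y_u$, initially $\xi_u$, and a reputation $c_{uv}\in\{0,1\}$ for each neighbor $v$, initially $1$. It *trusts* $v$ while $c_{uv}=1$. Time is divided into epochs of three stages, and every agent starts each epoch unalarmed.

**Test** (one step). Agent $u$ broadcasts $y_u$. It becomes *alarmed* if a trusted neighbor broadcasts a different value.

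**Reputation update** ($n+1$ slots of two steps). An agent that is alarmed at the start of a slot broadcasts $0$ and then $1$. We call this pattern a *pulse*. An unalarmed agent broadcasts $y_u$ twice, and becomes alarmed if a neighbor pulses. If $u$ pulses in slot $n$ and its neighbor $v$ does not pulse in slot $n+1$, then $u$ sets $c_{uv}=0$ permanently.

**Consensus state update** ($3n$ steps). An unalarmed agent keeps $y_u$ and broadcasts it throughout. An alarmed agent sets $r_u=\lfloor d_u/2\rfloor+1$ and runs three loops of $n$ steps each.

1. Start with $h_u=y_u$. At each step, broadcast $h_u$ and replace it by the maximum of $h_u$ and the $r_u$-th largest received value. Values from untrusted neighbors count as $+\infty$.
2. Start with $l_u=y_u$. At each step, broadcast $l_u$ and replace it by the minimum of $l_u$ and the $r_u$-th smallest received value. Values from untrusted neighbors count as $-\infty$.
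3. Start with $z_u=h_u$. At each step, broadcast $z_u$ and replace it by $\max\{l_u,m_u\}$, where $m_u$ is the minimum of $z_u$ and the values from trusted neighbors.

At the end, it sets $y_u=z_u$.

The first property holds on every network and under every attack.

**Lemma 4.** *In every execution $E$ of PulseC, a regular agent always trusts its regular neighbors, and its estimate stays in $H(E)$.*

*Proof.* If $u$ pulses in slot $n$, then its regular neighbors are alarmed by the end of that slot and pulse in slot $n+1$. This proves the first claim.

Consequently, all untrusted neighbors of $u$ are attacked, and $u$ has at most $r_u-1$ attacked neighbors. So the $r_u$-th largest value in loop 1 is at most some value sent by a regular neighbor. Symmetrically, the $r_u$-th smallest value in loop 2 is at least some such value. In loop 3, $z_u$ stays in $[l_u,h_u]$. By induction on time, the variables $h_u,l_u,z_u,y_u$ of all regular agents stay in $H(E)$. ∎

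Next, we show that isolating the attackers suffices for agreement, although the agents never know whether they have isolated them all.

**Lemma 5.** *Suppose that $\mathcal G$ has no internal partition. If, at the start of a state update, every regular agent is alarmed and trusts no attacked neighbor, then all regular estimates are equal at its end.*

*Proof.* We claim that $\max_{v\in R}l_v\le\min_{v\in R}h_v$ after loops 1 and 2. Otherwise, $h_u<\theta<l_w$ for some $u,w\in R$ and some $\theta$.

Let $S_t$ be the set of regular agents $v$ with $h_v<\theta$ after $t$ steps of loop 1. All attacked neighbors count as $+\infty$. Hence $v\in S_{t+1}$ if and only if $v\in S_t$ and at most $\lfloor d_v/2\rfloor$ neighbors of $v$ lie outside $S_t$. The sets $S_0\supseteq\dots\supseteq S_n$ all contain $u$, so $S_t=S_{t+1}$ for some $t$. This set is cohesive, and its members started the update with $y_v<\theta$.

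Symmetrically, loop 2 gives a cohesive set whose members started with $y_v>\theta$. The two sets are disjoint, so $\mathcal G$ has an internal partition. This contradiction proves the claim.

By the claim, the lower bounds $l_u$ have no effect in loop 3. That loop therefore propagates $\min_{v\in R}h_v$ through the connected set $R$, which takes at most $n-1$ steps. ∎

**Theorem 3.** *For every $\tau\ge1$, there is an algorithm that reaches resilient consensus in all executions with a convergent attack if and only if $\mathcal G$ has no internal partition. In that case, in every such execution $E$ of PulseC:*

*(i) from some time on, all regular states equal one value $y\in H(E)$;*

*(ii) no regular agent ever assigns reputation $0$ to a regular neighbor;*

*(iii) each regular agent eventually assigns reputation $0$ to every attacked neighbor whose limit differs from $y$.*

*Proof.* Suppose that $\mathcal G$ has an internal partition and that such an algorithm exists. Take a component $R$ of one part and a component $R'$ of the other. Let all agents follow the algorithm from the initial states $0$ on $R$ and $1$ elsewhere. With regular set $\mathcal V$, the guarantee says that all states converge to one limit. The same run is then an execution with a convergent attack for the regular set $R$, and also for $R'$. So the limit is both $0$ and $1$, a contradiction.

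Conversely, suppose that there is no internal partition, and run PulseC against a convergent attack. Statement (ii) is part of Lemma 4. A convergent sequence contains finitely many pulses. Call an epoch *late* if no attacked agent pulses in it or afterwards.

Suppose that the test of a late epoch alarms a regular agent. A regular agent at distance $j\le n-1$ from it within $R$ pulses in every slot from $j+1$ on. So all regular agents pulse in slot $n$. No attacked agent pulses in slot $n+1$, so all attacked neighbors become untrusted. By Lemma 5, the regular estimates agree at the end of the epoch. No later test can then alarm a regular agent.

Hence, in all but at most one late epoch, the test alarms no regular agent. In such an epoch nobody pulses, and every regular agent broadcasts its unchanged estimate throughout. Adjacent regular agents trust each other, so their estimates are equal. Since $R$ is connected, all of them equal one value $y$, and $y\in H(E)$ by Lemma 4. This proves (i).

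Finally, a neighbor that stayed trusted and had a limit other than $y$ would raise an alarm in every sufficiently late test. This proves (iii). ∎

### 2.5 Complexity Analysis

An epoch of PulseC lasts $5n+3$ steps. In each step, an agent scans the received values or selects an order statistic, which takes $\mathcal O(D)$ operations. It stores $\mathcal O(D)$ numbers. The proofs are unchanged if $n$ is replaced by a common upper bound. The number of epochs depends on the attack, and the next example shows that this dependence is unavoidable in general.

## 3 Illustrative Examples

### 3.1 Consensus without a rate

Let $\tau=1$, and consider eight agents $u_1,u_2,u_3,v_1,v_2,w_1,w_2,w_3$. Each $u_i$ is adjacent to $v_1$, $v_2$ and $w_i$, and there are no other edges.

A cohesive set contains some $u_i$, hence some $v_j$, hence at least two of the $u_i$. So any two cohesive sets meet, and PulseC reaches resilient consensus under every convergent attack.

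Now take $Z=\{u_1,w_1\}$ and

$$R_0=\{u_1,w_1,u_2,w_2,v_1\},\quad R_*=\{u_1,w_1,u_3,w_3,v_2\},\quad R_1=\{u_2,w_2,u_3,w_3,v_2\}.$$

These sets are admissible and satisfy (1), and $R_1$ meets $R_*$. Step 3 of the proof of Theorem 1 gives a conflict with three attacked agents in each execution. Thus, on this network, no algorithm has a uniform rate against convergent attacks, and no algorithm withstands all attacks.

### 3.2 RepC without attacked nodes

The conclusion of [RSS21] asks whether RepC can wrongly classify a neighbor as attacked. It can. Take two triangles joined by a perfect matching, with initial states $0$ on one triangle and $1$ on the other, and no attacked agents. Here $|\mathcal N_v|=4$, so the degree requirements of that paper hold.

In RepC, agent $i$ gives its neighbor $j$ the score $1-\sum_v|x_j-x_v|/|\mathcal N_i|$, where $v$ ranges over the neighbors of $i$. When only two distinct scores occur, the larger becomes reputation $1$ and the smaller becomes $\varepsilon^{k+1}$, for every value of the parameter $f$. Here $\varepsilon\in(0,1)$ is the confidence factor, and all initial reputations are $1$.

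By symmetry, each triangle has a common state. Let $\gamma_k$ be the gap between the two. While $\gamma_k>0$, the scores are $1-\gamma_k/4$ within a triangle and $1-\gamma_k/2$ across the matching. So the update at time $k$ averages the three neighbors with weights $1,1,\varepsilon^k$, and

$$\gamma_{k+1}=\frac{2-\varepsilon^k}{2+\varepsilon^k}\,\gamma_k,\qquad \lim_{k\to\infty}\gamma_k=\prod_{k\ge0}\frac{2-\varepsilon^k}{2+\varepsilon^k}>0.$$

For $\varepsilon=0.1$, the limit is about $0.298$. The agents never agree, and the reputation that each assigns to one regular neighbor tends to zero. This contradicts the agreement claim and Corollary 1 of [RSS21], in the arXiv version.

## 4 Conclusions

We bounded what deterministic synchronous algorithms can obtain on undirected networks from a local regular majority and a connected regular subnetwork. When only the initial states are protected, the largest networks of maximum degree $D$ that admit a uniform convergence rate have $\Theta(D^2)$ agents. Above $D^2+1$ agents, communication does not reduce the worst-case error. Against convergent attacks, with no requirement on the rate or the transient, internal partitions are the only obstruction.

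We leave three questions open. The first is the leading constant for $\tau=1$, which lies between $1/8$ and $1$. The second is the correct order for $\tau\ge2$, where our bounds are $D^2/8$ and $2D^{\tau+1}$. The third is whether, for $\tau=1$, minimum degree $\delta$ forces $n=\mathcal O(D^2/\delta)$, which would match Theorem 2.
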